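\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rT}{\mathrm{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

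\title{Exact Normal Cones for Low-Rank Matrix Optimization\\ Over Affine and Hankel Sets Without Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the Fr\'echet normal cone to the set of matrices of rank at most $r$ that satisfy $l$ affine equations, at points where the usual linear independence conditions fail. At a feasible point of rank $s$, an exact formula holds for arbitrary data when $l\le r+\binom{r-s+1}{2}$, and this bound is best possible for all $1\le s\le r$. The formula also holds when $l\le r\rho$, where $\rho$ is the least rank of a nonzero degenerate multiplier; for $s=r$ this is best possible for every $\rho$. For $s=r$ the formula is the normal cone intersection rule. For $s<r$ it contains a correction term that decides whether the rule is valid. We also prove that the intersection rule holds at every feasible point for block Hankel matrices of any size and rank, and for their horizontal concatenations. Hence every local minimizer of a smooth low-rank problem with this structure has Lagrange multipliers. Both results cover points at which the intersection rule for tangent cones is false.
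\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{X\in\R^{m\times n}}&\quad f(X)\\
\text{s.t.}&\quad \langle A^i,X\rangle=b_i,\quad i=1,\ldots,l,\\
&\quad \rank(X)\le r,
\end{aligned}\tag{rank-MOA}
\end{equation}
with $f$ continuously differentiable and $m\ge n>r\ge1$. Let $\cL$ be the affine set defined by the equations, $\R(r)$ the set of matrices of rank at most $r$, and $\R_s$ the manifold of matrices of rank $s$. The feasible set is $\cF:=\cL\cap\R(r)$. Lagrange multipliers at a local minimizer $X$ come from the intersection rule for Fr\'echet normal cones,
\begin{equation}\label{rule}
\rN^F_{\cF}(X)=\rN_{\cL}(X)+\rN^F_{\R(r)}(X).
\end{equation}

Let $X$ have rank $s$, and let the columns of $U_\Gamma$ and $V_\Gamma$ be orthonormal bases of its column and row spaces. Li, Xiu and Luo \cite[Theorem 2.1]{LXL} proved \eqref{rule} for $s=r$ when $\cL$ is transversal to $\R_s$ at $X$. For $s<r$ they required linear independence of the matrices $U_\Gamma^\top A^iV_\Gamma$ and an additional inclusion of cones. Li and Luo \cite[Theorem 3.1]{LL} replaced these two requirements by linear independence of the matrices $A^iV_\Gamma$. Recently, Wang, Xiao and Liu \cite{WXL} obtained the decomposition of the normal cone under transversality to $\R_s$ for every $s\le r$, allowing nonlinear equations. Yang, Gao and Yuan \cite{YGY} proved intersection rules for first- and second-order tangent sets under regularity assumptions on a smooth parameterization.

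Each hypothesis in \cite{LXL,LL,WXL} forces the space of \emph{degenerate multipliers}
\[
\cS:=\rN_{\cL}(X)\cap \rN_{\R_s}(X)
\]
to be zero. An approach through the tangent cone rule is limited to the points where that rule is true. These restrictions matter. The tangent cone rule can fail with a single equation (Example \ref{ex:one}). For Hankel matrices, one of the two applications in \cite{LXL}, we have $\cS\ne\{0\}$ at every point with $(m-s)(n-s)>m+n-1$. In classical nonlinear programming, affine constraints need no constraint qualification at all, and it is natural to ask how much of this survives a rank constraint.

We give two answers. The first, Theorem \ref{main}, is the formula
\begin{equation}\label{formula}
\rN^F_{\cF}(X)=\rN_{\cL}(X)+\cR,
\end{equation}
where
\begin{equation}\label{Rdef}
\cR:=\{G\in \rN_{\R_s}(X):\ GZ\in\cS Z\ \text{ for all }Z\in\R^{n\times(r-s)}\}.
\end{equation}
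Suppose that the nonzero members of $\cS$ have rank at least $\rho\ge1$. We prove \eqref{formula} whenever
\begin{equation}\label{count}
l\le s\rho+\sum_{i=1}^{r-s}\max\{\rho,i+1\}.
\end{equation}
In fact, the dimension of the span of the matrices $U_\Gamma^\top A^iV_\Gamma$ may first be subtracted from $l$. If $\cS=\{0\}$, then $\rho$ is arbitrary and the known rules for affine constraints are recovered. The choice $\rho=1$ is always allowed and gives the bound $l\le r+\binom{r-s+1}{2}$. When $s=r$, formula \eqref{formula} is the rule \eqref{rule}. When $s<r$, it gives the normal cone even if \eqref{rule} is false. The bound \eqref{count} is sharp for $\rho=1$ and all $1\le s\le r$, and for $s=r$ and all possible $\rho$.

The second answer, Theorem \ref{hankel}, has no bound on $l$. If $\cL$ is a space of block Hankel matrices, or of several such matrices placed side by side, then \eqref{rule} holds at every feasible point. Scalar Hankel matrices of fixed rank are known to form a manifold \cite{MHH}. In our class the feasible set can be singular at points of rank $r$ (Example \ref{ex:hankel}). For structured low-rank approximation, multipliers were obtained in \cite{IUM} under a rank condition on the constraint Jacobian.

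Section 2 proves the formula and its sharpness. Section 3 derives optimality conditions. Section 4 treats Hankel structures and prescribed diagonal sums, and Section 5 concludes.

Matrix spaces carry the trace inner product, and $\cV^\perp$ is the orthogonal complement of $\cV$. We write $Y(i,j)$ for an entry of $Y$ and $E^{i,j}$ for a matrix unit; double subscripts denote blocks. An operation on a space of matrices is applied to each member, so that $\cS Z=\{WZ:W\in\cS\}$.

\section{Normal Cone Intersection Rule}

We follow the terminology of \cite{RW}. For a closed set $\Omega$ and $X\in\Omega$, the Bouligand tangent cone $\rT^B_\Omega(X)$ consists of the limits of $(X^j-X)/t_j$ with $X^j\in\Omega$ and $t_j\downarrow0$. Its polar is the Fr\'echet normal cone $\rN^F_\Omega(X)$. Limits of Fr\'echet normals at points of $\Omega$ tending to $X$ form the Mordukhovich normal cone $\rN^M_\Omega(X)$. We shall often use the following observation:
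\begin{equation}\label{curve}
X+t\Xi+o(t)\in\Omega\ \text{ for all small real }t\quad\Longrightarrow\quad \Xi\perp\rN^F_\Omega(X).
\end{equation}

Fix $X\in\cF$ of rank $s$, and put $k=r-s$, $p=m-s$, $q=n-s$. Using bases of singular vectors, we write $X$ and an arbitrary matrix $Y$ as
\[
X=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad
Y=\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix},
\]
where $\Sigma\in\R^{s\times s}$ is diagonal and positive definite. Empty blocks are allowed. The space $\rN_{\R_s}(X)$ consists of the matrices supported in the $22$ block, and we identify it with $\R^{p\times q}$.

\begin{lemma}[see \cite{SU,HLU}]\label{known}
We have
\[
\rT^B_{\R(r)}(X)=\{\Xi:\rank\Xi_{22}\le k\},\qquad
\rN^M_{\R(r)}(X)=\{W\in\rN_{\R_s}(X):\rank W\le n-r\}.
\]
The cone $\rN^F_{\R(r)}(X)$ equals $\rN_{\R_s}(X)$ if $s=r$, and $\{0\}$ if $s<r$.
\end{lemma}

Let $\cN:=\rN_\cL(X)=\operatorname{span}\{A^1,\ldots,A^l\}$, and define
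\begin{equation}\label{objects}
\begin{gathered}
\cT:=\cN^\perp,\qquad \cE:=\{\Xi\in\cT:\Xi_{22}=0\},\qquad \cE_0:=\{H\in\cE:H_{12}=0\},\\
\cS=\cN\cap\rN_{\R_s}(X),\qquad d:=\dim\cS,\qquad \nu:=\dim\{W\in\cN:W_{11}=0\},\\
\beta_W(H,\Xi):=\langle W,H_{21}\Sigma^{-1}\Xi_{12}\rangle\qquad(W\in\R^{p\times q}).
\end{gathered}
\end{equation}
These objects depend only on the pair $(\cN,X)$. We regard $\cS$ and $\cR$ as subspaces of $\R^{p\times q}$, and $\cS^\perp$ is taken in that space. Writing a matrix of rank at most $k$ as $YZ^\top$, where $Y$ and $Z$ have $k$ columns, shows that \eqref{Rdef} is equivalent to
\begin{equation}\label{Rdual}
\cR=\{G\in\R^{p\times q}:\langle G,D\rangle=0\text{ for all }D\in\cS^\perp\text{ with }\rank D\le k\}.
\end{equation}
In operator theory $\cR$ is the $k$-reflexive closure of $\cS$; see \cite{Azoff}. It contains $\cS$. It equals $\R^{p\times q}$ if $k=0$, and it equals $\{0\}$ if $k\ge1$ and $\cS=\{0\}$.

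\begin{lemma}\label{linear}
The following statements hold.
\begin{itemize}
\item[(i)] $\cT_{22}=\cS^\perp$.
\item[(ii)] The polar of $\cT\cap\rT^B_{\R(r)}(X)$ is $\cN+\cR$.
\item[(iii)] Let $\cP$ be a subspace containing $\cE$, and let $\epsilon=\dim\cP_{12}-\dim\cE_{12}$. For every $W\in\R^{p\times q}$, the bilinear form $\beta_W$ on $\cE_0\times\cP$ has rank at least
\[
s\rank W-(\nu-d)+\epsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Divide the four blocks into three groups $a,b,c$. A given $\Xi_b$ extends to some $\Xi\in\cN^\perp$ with $\Xi_c=0$ exactly when the functional $W\mapsto\langle W_b,\Xi_b\rangle$ on $\cN$ factors through $W_a$. Hence
\begin{equation}\label{elim}
\{\Xi_b:\Xi\in\cT,\ \Xi_c=0\}=\{W_b:W\in\cN,\ W_a=0\}^\perp .
\end{equation}
Taking $b=\{22\}$ and $c=\emptyset$ gives (i).

The cone in (ii) is symmetric about the origin, so its polar is its orthogonal complement. The cone lies between $\cE$ and $\cT$, so this complement lies between $\cN$ and $\cE^\perp=\cN+\rN_{\R_s}(X)$. By (i) and \eqref{Rdual}, a member of $\rN_{\R_s}(X)$ belongs to the complement exactly when it belongs to $\cR$. This proves (ii).

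For (iii), let $\nu_1=\dim\{W\in\cN:W_{11}=0,\ W_{21}=0\}$. By \eqref{elim}, the space $(\cE_0)_{21}$ has codimension $\nu-\nu_1$ in $\R^{p\times s}$, and $\cE_{12}$ has codimension $\nu_1-d$ in $\R^{s\times q}$. The form $(A,B)\mapsto\langle W,A\Sigma^{-1}B\rangle$ on $\R^{p\times s}\times\R^{s\times q}$ has rank $s\rank W$. Restricting it to $(\cE_0)_{21}\times\cP_{12}$ lowers the rank by at most the sum of the two codimensions, which is $\nu-d-\epsilon$.
\end{proof}

By (ii), formula \eqref{formula} says that $\rT^B_\cF(X)$ and the possibly larger cone $\cT\cap\rT^B_{\R(r)}(X)$ have the same polar. It is thus a condition of Guignard's type \cite{Guignard}, and the inclusion $\supseteq$ in \eqref{formula} always holds.

We need two more lemmas of linear algebra. Parts (i) and (ii) of the first are standard in the theory of locally linearly dependent operators; see \cite{BS}.

\begin{lemma}\label{lld}
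Let $\cV$ be a linear space of real matrices of a fixed size. Let the vector $u$ maximize $\dim(u^\top\cV)$, and call the maximum $\delta$.
\begin{itemize}
\item[(i)] If $W\in\cV$ and $u^\top W=0$, then $\rank W\le\delta$.
\item[(ii)] If all nonzero members of $\cV$ have rank at least $\dim\cV$, then $W\mapsto u^\top W$ is injective on $\cV$.
\item[(iii)] There are vectors $v_1,\ldots,v_j$, with $j\le\delta$, such that no nonzero member of $\cV$ annihilates all of them.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $W^1,\ldots,W^\delta\in\cV$ such that the rows $u^\top W^i$ form a basis of $u^\top\cV$. Suppose that $x^\top W\notin u^\top\cV$ for some $x$. For small $t\ne0$, the rows $(u+tx)^\top W^i$ and $t^{-1}(u+tx)^\top W=x^\top W$ are then independent, contrary to maximality. So the row space of $W$ lies in $u^\top\cV$.

(ii) A nonzero $W$ in the kernel would satisfy $\rank W\le\delta<\dim\cV$.

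(iii) Take a family $v_1,\ldots,v_j$ of least size that no nonzero member of $\cV$ annihilates. For each $i$ there is $W^i\in\cV$ with $W^iv_i\ne0$ and $W^iv_{i'}=0$ for $i'\ne i$. Choose $x$ with $x^\top W^iv_i\neq0$ for all $i$. The rows $x^\top W^i$ are independent, so $j\le\delta$.
\end{proof}

A \emph{$k$-family} is a $C^\infty$ map $\psi$, from a neighborhood of the origin of a Euclidean space $\Theta$ into $\R^{p\times q}$, whose values have rank at most $k$ and which satisfies $\psi(0)\in\im\psi'(0)$. For a subspace $\cV\subseteq\R^{p\times q}$ and a positive integer $\rho$, put
\[
\cV_\psi:=\cV\cap(\im\psi'(0))^\perp,\qquad
\kappa(k,\rho):=\sum_{i=1}^k\max\{\rho,i+1\}.
\]
The next lemma says that a linear system with a solution of rank at most $k$ has such a solution at which either all, or at least $\kappa(k,\rho)$, of its independent equations are nondegenerate. The number $\kappa(k,1)+1=\binom{k+2}{2}$ is familiar as the least codimension of an affine space of matrices of rank greater than $k$ \cite{Meshulam,dSP}. Here the number of equations is unrestricted.

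\begin{lemma}\label{family}
Let $\cV\subseteq\R^{p\times q}$ be a subspace and let $\rank D_0\le k$. Suppose that every nonzero $W\in\cV$ with $\langle W,D_0\rangle=0$ has rank at least $\rho\ge1$. Then there is a $k$-family $\psi$ such that
\[
\psi(0)\in D_0+\cV^\perp,\qquad
\dim\cV_\psi\le\max\{0,\ \dim\cV-\kappa(k,\rho)\}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ take $\psi=0$. Let $k\ge1$ and $\mathcal D=D_0+\cV^\perp$. The hypothesis on $\cV$ is unchanged when $D_0$ is replaced by another member of $\mathcal D$. Let $u$ and $\delta$ be as in Lemma \ref{lld}.

\medskip\noindent\emph{Case I: $\delta\le k$.}
Take $v_1,\ldots,v_j$ from Lemma \ref{lld}(iii), and let $\Theta=\{\sum_iy_iv_i^\top:y_i\in\R^p\}$. The members of $\Theta$ have rank at most $k$, and $\cV\cap\Theta^\perp=\{0\}$. Thus $\Theta+\cV^\perp=\R^{p\times q}$, and there is $D\in\Theta\cap\mathcal D$. The family $\psi(\theta)=D+\theta$ has $\cV_\psi=\{0\}$.

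\medskip\noindent\emph{Case II: $\delta\ge k+1$, and $\mathcal D$ contains a matrix of rank less than $k$.}
We may assume that $\rank D_0\le k-1$. Apply the induction hypothesis to $D_0$ and $\cV'=\{W\in\cV:u^\top W=0\}$, and let $\varphi$ be the resulting $(k-1)$-family. Since $(\cV')^\perp=\cV^\perp+\{uy^\top:y\in\R^q\}$, there is $y_0$ with $\varphi(0)+uy_0^\top\in\mathcal D$. Then
\[
\psi(\theta,y):=\varphi(\theta)+u(y_0+y)^\top
\]
is a $k$-family with $\psi(0)\in\mathcal D$ and $\cV_\psi=\cV'_\varphi$.

Suppose that this space contains some $W\ne0$. Then $W$ is orthogonal to $\varphi(0)$, and hence to $D_0$. Lemma \ref{lld}(i) gives $\rho\le\rank W\le\delta$. Therefore $\delta\ge\max\{\rho,k+1\}$, and
\[
\dim\cV_\psi\le\dim\cV-\delta-\kappa(k-1,\rho)\le\dim\cV-\kappa(k,\rho).
\]

\medskip\noindent\emph{Case III: every member of $\mathcal D$ has rank at least $k$.}
Among the matrices $D\in\mathcal D$ of rank $k$, choose one that minimizes the dimension of
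\[
\cV\cap\rN_{\R_k}(D)=\{W\in\cV:WD^\top=0,\ D^\top W=0\}.
\]
Let $\psi$ be a local parameterization of the manifold of $p\times q$ matrices of rank $k$, with $\psi(0)=D$. This is a $k$-family, and $\cV_\psi$ is the displayed space. For the rest of this proof, the block notation and the objects \eqref{objects} refer to the pair $(\cV,D)$ in place of $(\cN,X)$. In particular $\dim\cV_\psi=d$, and we may assume $d>0$. We claim that
\begin{equation}\label{two}
\dim\cV-\nu\ge\binom{k+1}{2},\qquad \nu-d\ge k\rho .
\end{equation}
Adding these gives $\dim\cV-d\ge\sum_{i=1}^k(i+\rho)\ge\kappa(k,\rho)$, as required.

The first inequality follows from Pataki's rank reduction argument \cite{Pataki}. The space $\cV_{11}$ has dimension $\dim\cV-\nu$. If this were less than $\binom{k+1}{2}$, some nonzero symmetric $k\times k$ matrix $M$ would be orthogonal to $\cV_{11}$. Since $\Sigma$ is positive definite, $\Sigma+tM$ is singular for some real $t$. Then $\operatorname{diag}(\Sigma+tM,0)\in\mathcal D$ has rank less than $k$, a contradiction.

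For the second inequality, take $0\ne W\in\cV_\psi$. It is orthogonal to $D$, so $\rank W\ge\rho$. By Lemma \ref{linear}(iii) for the pair $(\cV,D)$, it suffices to show that $\beta_W$ vanishes on $\cE_0\times\cE$. Let $H\in\cE_0$ and $\Xi\in\cE$. For small $t$, the matrix
\[
D_t=D+tH=\begin{bmatrix}\Sigma+tH_{11}&0\\tH_{21}&0\end{bmatrix}
\]
lies in $\mathcal D$ and has rank $k$. The kernel of the map $W'\mapsto(W'D_t^\top,D_t^\top W')$ on $\cV$ has dimension at least $d$ by the choice of $D$, and at most $d$ by semicontinuity. The kernel therefore varies continuously with $t$, and it contains a matrix $W^t$ with $W^t\to W$ as $t\to0$. The kernel equations give
\[
W^t_{11}=0,\qquad W^t_{21}=0,\qquad (\Sigma+tH_{11})^\top W^t_{12}=-tH_{21}^\top W^t_{22}.
\]
Since $\Xi\perp\cV$ and $\Xi_{22}=0$, we get
\[
0=\langle W^t,\Xi\rangle=\langle W^t_{12},\Xi_{12}\rangle
=-t\langle W^t_{22},H_{21}(\Sigma+tH_{11})^{-1}\Xi_{12}\rangle .
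\]
Dividing by $t$ and letting $t\to0$ yields $\beta_W(H,\Xi)=0$. This proves \eqref{two}.
\end{proof}

We return to the pair $(\cN,X)$. The equations that remain degenerate along a family will be solved by means of the quadratic term in the Schur complement. The rescaling below is the usual device of $2$-regularity \cite{Avakov}. The rank condition \eqref{rankcond} is a bilinear counterpart of the index condition for quadratic maps in \cite[Chapter 20]{AS}.

\begin{proposition}\label{lift}
Let $\psi$ be a $k$-family with $D:=\psi(0)\in\cS^\perp$, and put $\cP=\{\Xi\in\cT:\Xi_{22}\in\R D\}$. Suppose that
\begin{equation}\label{rankcond}
\rank\big(\beta_W|_{\cE_0\times\cP}\big)\ge\dim\cS_\psi\qquad\text{for all }W\in\cS_\psi\setminus\{0\}.
\end{equation}
Then $\rN^F_\cF(X)\perp\cP$.
\end{proposition}

\begin{proof}
Call $\Xi\in\cP$ \emph{separating} if the map $W\mapsto\beta_W(\cdot,\Xi)|_{\cE_0}$ is injective on $\cS_\psi$. If $\cS_\psi=\{0\}$, every $\Xi$ is separating. Otherwise \eqref{rankcond} shows that $W\mapsto\beta_W|_{\cE_0\times\cP}$ is injective on $\cS_\psi$, and Lemma \ref{lld}(ii), applied to the matrices of these forms, provides a separating $\Xi$. Injectivity is certified by a nonzero minor, which is a polynomial in $\Xi$. So the separating elements form an open dense subset of $\cP$, invariant under nonzero scaling. Since $D\in\cT_{22}$ by Lemma \ref{linear}(i), the separating elements with $\Xi_{22}=D$ span $\cP$. Fix one of them. It suffices to show that $\Xi\perp\rN^F_\cF(X)$.

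For $(t,H,Z,\eta)\in\R\times\cE_0\times\cT\times\Theta$, put $Y=\Xi+H+tZ$ and
\[
\Phi(t,H,Z,\eta)=Z_{22}-\int_0^1\psi'(\lambda t\eta)\eta\,d\lambda-Y_{21}(\Sigma+tY_{11})^{-1}Y_{12}.
\]
This map is defined and smooth near every point with $t=0$. The matrix $X+tY$ lies in $\cL$, and the Schur complement of its $11$ block is
\[
tD+t^2Z_{22}-t^2Y_{21}(\Sigma+tY_{11})^{-1}Y_{12}=t\,\psi(t\eta)+t^2\,\Phi(t,H,Z,\eta).
\]
Thus $\Phi=0$ implies $\rank(X+tY)\le s+k=r$.

At $t=0$ the map is affine:
\[
\Phi(0,H,Z,\eta)=Z_{22}-\psi'(0)\eta-H_{21}\Sigma^{-1}\Xi_{12}-\Xi_{21}\Sigma^{-1}\Xi_{12}.
\]
Let $W\in\R^{p\times q}$ be orthogonal to the image of its linear part. Varying $Z$ gives $W\in\cS$. Varying $\eta$ gives $W\in\cS_\psi$. Varying $H$ then gives $W=0$, because $\Xi$ is separating. The affine map is therefore onto, and it has a zero $(H^0,Z^0,\eta^0)$. By the implicit function theorem, this zero extends to a smooth curve of zeros of $\Phi(t,\cdot)$ for small real $t$. Hence $X+t(\Xi+H^0)+O(t^2)\in\cF$.

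Also $X+tH^0\in\cF$, since only its first $s$ columns can be nonzero. By \eqref{curve}, both $\Xi+H^0$ and $H^0$ are orthogonal to $\rN^F_\cF(X)$, and so is $\Xi$.
\end{proof}

The main theorem uses the following assumption, which is implied by \eqref{count} because $\nu\le l$.

\begin{assumption}\label{ass}
There is an integer $\rho\ge1$ such that every nonzero member of $\cS$ has rank at least $\rho$, and
\[
\nu\le s\rho+\kappa(r-s,\rho).
\]
\end{assumption}

\begin{theorem}\label{main}
Let $X\in\cL\cap\R(r)$ have rank $s$, and let Assumption \ref{ass} hold at $X$. Then
\[
\rN^F_{\cL\cap\R(r)}(X)=\rN_\cL(X)+\cR .
\]
In particular:
\begin{itemize}
\item[(i)] if $s=r$, the intersection rule \eqref{rule} holds;
\item[(ii)] if $s<r$, the intersection rule \eqref{rule} holds if and only if $\cR=\cS$.
\end{itemize}
\end{theorem}

\begin{proof}
The inclusion $\supseteq$ follows from Lemma \ref{linear}(ii). For the converse, let $G\in\rN^F_\cF(X)$ and write $\kappa=\kappa(k,\rho)$. For $\cP$ and $\epsilon$ as in Lemma \ref{linear}(iii), the assumption gives
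\begin{equation}\label{lower}
\rank\big(\beta_W|_{\cE_0\times\cP}\big)\ge s\rho-\nu+d+\epsilon\ge d+\epsilon-\kappa\qquad(W\in\cS\setminus\{0\}).
\end{equation}

First apply Lemma \ref{family} with $\cV=\cS$ and $D_0=0$. It gives a $k$-family $\psi$ with $\psi(0)\in\cS^\perp$ and $\dim\cS_\psi\le\max\{0,d-\kappa\}$. By \eqref{lower}, Proposition \ref{lift} applies. Its space $\cP$ contains $\cE$, so
\[
G\in\cE^\perp=\cN+\rN_{\R_s}(X).
\]
Adding a member of $\cN$ to $G$ preserves membership in $\rN^F_\cF(X)$. We may therefore assume $G\in\rN_{\R_s}(X)$, and we must prove $G\in\cR$.

Suppose not. By \eqref{Rdual}, there is $D_0\in\cS^\perp$ with $\rank D_0\le k$ and $\langle G,D_0\rangle\ne0$. The space $\cV=\cS+\R G$ has dimension $d+1$, and its members orthogonal to $D_0$ are exactly those of $\cS$. Lemma \ref{family} gives a new $k$-family $\psi$ such that, with $D=\psi(0)$,
\[
D\in\cS^\perp,\qquad\langle G,D\rangle\ne0,\qquad
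\dim\cS_\psi\le\dim\cV_\psi\le\max\{0,d+1-\kappa\}.
\]
Choose $\Xi\in\cT$ with $\Xi_{22}=D$. For every such choice, $\langle G,\Xi\rangle=\langle G,D\rangle\ne0$. The space in Proposition \ref{lift} is now $\cP=\cE+\R\Xi$. There are two cases.

\smallskip\noindent(a) If $\Xi_{12}\notin\cE_{12}$, then $\epsilon=1$, and \eqref{lower} implies \eqref{rankcond}. Proposition \ref{lift} gives $\langle G,\Xi\rangle=0$, a contradiction.

\smallskip\noindent(b) If $\Xi_{12}\in\cE_{12}$, subtract a member of $\cE$ from $\Xi$ to obtain $\Xi_{12}=0$. The last $q$ columns of $X+t\Xi$ then have rank at most $k$, so $X+t\Xi\in\cF$ for all $t$. Now \eqref{curve} gives $\langle G,\Xi\rangle=0$, again a contradiction.

\smallskip This proves the formula. If $s=r$, then $\cR=\rN_{\R_s}(X)=\rN^F_{\R(r)}(X)$, which gives (i). If $s<r$, the right side of \eqref{rule} is $\cN$. Since $\cR\cap\cN=\cS$, we have $\cN+\cR=\cN$ exactly when $\cR=\cS$.
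\end{proof}

\begin{corollary}\label{cor}
Formula \eqref{formula} holds at a feasible point of rank $s$ in each of the following cases.
\begin{itemize}
\item[(i)] $l\le r+\binom{r-s+1}{2}$. In particular, it holds at all feasible points if $l\le r$.
\item[(ii)] $l\le r\rank W$ for every nonzero $W\in\cS$.
\end{itemize}
In both cases $l$ may be replaced by $\nu$.
\end{corollary}

\begin{proof}
For (i), take $\rho=1$ and use $s+\kappa(k,1)=r+\binom{k+1}{2}$. For (ii), use $s\rho+\kappa(k,\rho)\ge r\rho$. Take $\rho$ to be the least rank in $\cS\setminus\{0\}$, or any large integer if $\cS=\{0\}$.
\end{proof}

When $\cS=\{0\}$, condition (ii) is vacuous and \eqref{formula} reduces to \eqref{rule} for every $s\le r$. This special case contains the intersection rules of \cite{LXL,LL}. The next two examples lie outside it.

\begin{example}\label{ex:one}
Let $m=n=2$, $r=1$, $X=E^{1,1}$ and $\cL=\{Y:Y(2,2)=0\}$. The feasible set is given in $\cL$ by $Y(1,2)Y(2,1)=0$. Its tangent cone is a union of two planes, whereas $\cT\cap\rT^B_{\R(r)}(X)$ is a space of dimension three. The tangent cone rule fails, but \eqref{rule} holds because $l\le r=s$.
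\end{example}

\begin{example}
Let $m=n=3$, $r=2$, $X=E^{1,1}$ and
\[
\cL=\{Y:Y(2,2)=Y(3,3),\ Y(2,3)=-Y(3,2)\}.
\]
Here $\cS=\cN$, and every nonzero member of $\cS^\perp$ is invertible. Thus $\cR=\R^{2\times2}$. Since $l\le r$, we obtain $\rN^F_\cF(X)=\rN_{\R_1}(X)$, of dimension four. The right side of \eqref{rule} has dimension two.
\end{example}

We now show that one more equation is enough to destroy the formula.

\begin{theorem}\label{sharp}
Let $m\ge n>r\ge1$.
\begin{itemize}
\item[(i)] For every $1\le s\le r$, there are $l=r+\binom{r-s+1}{2}+1$ equations and a feasible point of rank $s$ at which \eqref{formula} fails.
\item[(ii)] For every $1\le\rho\le n-r$, there are $l=r\rho+1$ equations and a feasible point of rank $r$ at which $\cS$ is spanned by a matrix of rank $\rho$ and \eqref{formula} fails.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts we show that $G=E^{1,r+1}$ is a Fr\'echet normal that is not orthogonal to $\cT\cap\rT^B_{\R(r)}(X)$. This suffices by Lemma \ref{linear}(ii).

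(i) Let $X=\sum_{i\le s}E^{i,i}$. With $\delta_{ij}$ the Kronecker symbol, impose
\begin{align*}
Y(i,r+1)+Y(r+1,i)&=0&&(1\le i\le r+1),\\
Y(i,j)+Y(j,i)&=2\delta_{ij}\,Y(1,r+1)&&(s<i\le j\le r).
\end{align*}
The matrix $E^{1,r+1}-E^{r+1,1}+\sum_{s<i\le r}E^{i,i}$ satisfies these equations. Its $22$ block has rank $k$, and its inner product with $G$ is $1$.

Suppose that $G\notin\rN^F_\cF(X)$. Then there are feasible matrices $Y=X+t\Xi+o(t)$, along a sequence $t\downarrow0$, with $c:=\Xi(1,r+1)>0$. The leading submatrix of $Y$ of order $r+1$ has the form
\[
\begin{bmatrix}M&v\\-v^\top&0\end{bmatrix},\qquad v\ne0,\qquad
\frac{M+M^\top}{2}=\begin{bmatrix}I_s+O(t)&O(t)\\O(t)&t(c+o(1))I_k\end{bmatrix}.
\]
For small $t>0$ the last matrix is positive definite. So $M$ is invertible, and the Schur complement $v^\top M^{-1}v$ is positive. This gives $\rank Y\ge r+1$, a contradiction.

(ii) Let $X=\sum_{i\le r}E^{i,i}$, and impose
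\[
Y(i,r+j)+Y(r+j,i)=0\quad(1\le i\le r,\ 1\le j\le\rho),\qquad
\sum_{j=1}^\rho Y(r+j,r+j)=0.
\]
Then $\cS$ is spanned by $\sum_{j=1}^{\rho}E^{r+j,r+j}$. For feasible $Y$ near $X$, the leading submatrix of order $r+\rho$ has the form $\left[\begin{smallmatrix}M&B\\-B^\top&C\end{smallmatrix}\right]$, with $M$ near $I_r$ and $C=-B^\top M^{-1}B$. The symmetric part of $M^{-1}$ is positive definite, so $\operatorname{tr}C=0$ forces $B=0$. Hence $G\in\rN^F_\cF(X)$. But $G$ is not orthogonal to $E^{1,r+1}-E^{r+1,1}\in\cE$.
\end{proof}

\section{Optimality Conditions}

The formula for the normal cone translates into multiplier rules. The Lagrangian of \eqref{P} is $L(X,y)=f(X)+\sum_iy_i(\langle A^i,X\rangle-b_i)$, and $\Pi_{\R(r)}$ denotes the metric projection onto $\R(r)$. The first two notions below are those of \cite{LXL}.

\begin{definition}
A feasible point $X$ is called
\begin{itemize}
\item[(i)] \emph{$F$-stationary} if $-\nabla_XL(X,y)\in\rN^F_{\R(r)}(X)$ for some $y\in\R^l$;
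\item[(ii)] \emph{$\alpha$-stationary}, for $\alpha>0$, if $X\in\Pi_{\R(r)}(X-\alpha\nabla_XL(X,y))$ for some $y\in\R^l$;
\item[(iii)] \emph{$M$-stationary} if $-\nabla_XL(X,y)\in\rN^M_{\R(r)}(X)$ for some $y\in\R^l$.
\end{itemize}
\end{definition}

By the Eckart--Young theorem, an $F$-stationary point with multiplier $y$ is $\alpha$-stationary whenever $\alpha\|\nabla_XL(X,y)\|_2\le\sigma_r(X)$. This holds for all small $\alpha>0$, since both sides vanish if $s<r$.

\begin{theorem}\label{opt}
Let $X$ be a local minimizer of \eqref{P} of rank $s$. Suppose that Assumption \ref{ass} holds at $X$, as it does whenever $l\le r+\binom{r-s+1}{2}$.
\begin{itemize}
\item[(i)] For every $Z\in\R^{n\times(r-s)}$ there is $y\in\R^l$ such that
\[
X^\top\nabla_XL(X,y)=0,\qquad\nabla_XL(X,y)X^\top=0,\qquad\nabla_XL(X,y)Z=0 .
\]
In particular, $X$ is $M$-stationary.
\item[(ii)] If $s=r$ or $\cR=\cS$, then $X$ is $F$-stationary.
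\end{itemize}
\end{theorem}

\begin{proof}
Local minimality gives $-\nabla f(X)\in\rN^F_\cF(X)$, so (ii) follows from Theorem \ref{main}. The same theorem gives $y^0$ with $G:=\nabla_XL(X,y^0)\in\cR$. Given $Z$, choose $W\in\cS$ with $GZ=WZ$. Since $W\in\cN$, we have $G-W=\nabla_XL(X,y)$ for some $y$, and this matrix satisfies the three equations. Now let the columns of $Z$ be independent vectors of $\ker X$. The kernel of $G-W$ contains them and the row space of $X$, so $\rank(G-W)\le n-r$. By Lemma \ref{known}, $X$ is $M$-stationary.
\end{proof}

The condition in (ii) cannot be weakened. Every Fr\'echet normal at $X$ equals $-\nabla f(X)$ for some $C^1$ function $f$ that is minimized over $\cF$ at $X$ \cite[Theorem 6.11]{RW}. If $s<r$, a normal in $\cR\setminus\cS$ therefore produces a minimizer that is not $F$-stationary.

\section{Applications}

We consider two structures in which the number of equations can be far larger than $r$. The first requires its own construction of feasible curves. The second is a direct application of Theorem \ref{main}.

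\medskip\noindent\textbf{Hankel matrix approximation.}
Fix integers $a\ge2$ and $\gamma,n_1,\ldots,n_N\ge1$, and let $m=a\gamma$ and $n=n_1+\cdots+n_N$. In this part either of $m,n$ may be the larger. Let $\cH$ be the space of matrices
\[
[\,H^1\ \cdots\ H^N\,],\qquad
H^j=\begin{bmatrix}
w^j_0&w^j_1&\cdots&w^j_{n_j-1}\\
w^j_1&w^j_2&\cdots&w^j_{n_j}\\
\vdots&\vdots&&\vdots\\
w^j_{a-1}&w^j_a&\cdots&w^j_{n_j+a-2}
\end{bmatrix},\qquad w^j_i\in\R^\gamma .
\]
These are the data matrices of $N$ vector time series, possibly of different lengths. Up to permutations of rows and columns, the case $n_1=\cdots=n_N$ gives the block Hankel and block Toeplitz matrices with $\gamma\times N$ blocks. For $\cL=\cH$, Lemma \ref{linear}(i) gives $d\ge(m-s)(n-s)-\dim\cH$. So transversality fails at every point of rank $s$ once $(m-s)(n-s)>\dim\cH$.

\begin{theorem}\label{hankel}
For every $1\le r<\min\{m,n\}$ and every $X\in\cH\cap\R(r)$,
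\[
\rN^F_{\cH\cap\R(r)}(X)=\cH^\perp+\rN^F_{\R(r)}(X).
\]
Consequently, when $\cL=\cH$, every local minimizer of \eqref{P} is $F$-stationary, and is $\alpha$-stationary for all small $\alpha>0$.
\end{theorem}

The proof uses the classical description of Hankel kernels by shift chains, which belongs to the theory of minimal bases \cite{Forney,HR}. We prove the version that we need.

\begin{lemma}\label{chains}
Let $K$ be a finite-dimensional subspace of $\R[z]^N$, and put
\[
K_i=\{v:\ v,zv,\ldots,z^{i-1}v\in K\}\qquad(i\ge1).
\]
There are finitely many vectors $g_\mu$ and integers $\ell_\mu\ge1$ such that, for every $i\ge1$, the vectors $z^jg_\mu$ with $0\le j\le\ell_\mu-i$ form a basis of $K_i$.
\end{lemma}

\begin{proof}
We have $K_i=\{0\}$ for large $i$, and we use downward induction. Suppose that the $g_\mu$ with $\ell_\mu>i$ have been chosen so that the assertion holds for all indices greater than $i$. For these $\mu$, the vectors $z^jg_\mu$ with $0\le j\le\ell_\mu-i$ span the subspace $K_{i+1}+zK_{i+1}$ of $K_i$. Their number is $2\dim K_{i+1}-\dim K_{i+2}$. This is the dimension of that subspace, because $K_{i+1}\cap zK_{i+1}=zK_{i+2}$. So they are independent. Complete them to a basis of $K_i$ by new vectors $g_\mu$, and set $\ell_\mu=i$ for these.
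\end{proof}

\begin{proof}[Proof of Theorem \ref{hankel}]
Only the inclusion $\subseteq$ needs proof. Put $\cF=\cH\cap\R(r)$ and
\[
Q=\{v\in\R[z]^N:\deg v_j<n_j\ \forall j\},\qquad
Q^+=\{v\in\R[z]^N:\deg v_j<n_j+a-1\ \forall j\}.
\]
Identify $Q$ with $\R^n$. The samples define a linear map $w:Q^+\to\R^\gamma$, which sends the monomial $z^i$ in the $j$th component to $w^j_i$. The corresponding member of $\cH$ is
\[
H(w)v=\big(w(v),w(zv),\ldots,w(z^{a-1}v)\big),\qquad v\in Q.
\]
Write $X=H(w)$.

\medskip\noindent\emph{Case I: $\rank X<r$.}
The maps $\xi(v)=v_j(\lambda)x$, with $1\le j\le N$, $\lambda\in\R$ and $x\in\R^\gamma$, span all linear maps $Q^+\to\R^\gamma$. Each has $\rank H(\xi)\le1$, so $X+tH(\xi)\in\cF$ for all $t$. By \eqref{curve}, $\rN^F_\cF(X)\subseteq\cH^\perp$.

\medskip\noindent\emph{Case II: $\rank X=r$.}
We must show that $\rN^F_\cF(X)$ is orthogonal to
\[
\cE=\{H(\xi):H(\xi)\ker X\subseteq\im X\}.
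\]
Apply Lemma \ref{chains} to $K=\ker w\subseteq Q^+$. Then $K_a=\ker X$. Call $g_\mu,zg_\mu,\ldots,z^{\ell_\mu-1}g_\mu$ the $\mu$th chain. Together the chains form a basis of $K$.

Let $H(\xi)\in\cE$. For each $\mu$ with $\ell_\mu\ge a$, choose a linear map $\xi_\mu:Q^+\to\R^\gamma$ that agrees with $\xi$ on the $\mu$th chain and vanishes on all other chains. The remainder $\xi'=\xi-\sum_\mu\xi_\mu$ vanishes on every chain of length at least $a$. Thus $H(\xi')$ vanishes on $\ker X$, and $X+tH(\xi')\in\cF$ for all $t$. By \eqref{curve}, it remains to construct, for each such $\mu$, a two-sided feasible curve with velocity $H(\xi_\mu)$.

Fix $\mu$, and write $g=g_\mu$, $\ell=\ell_\mu$ and $c=\ell-a+1\ge1$. Let $K_i'$ be the span of those basis vectors of $K_i$ that belong to the other chains. Then
\[
K_a=K_a'\oplus\{\phi g:\deg\phi<c\},\qquad
K_{a-1}=K_{a-1}'\oplus\{\phi g:\deg\phi\le c\},
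\]
and $z^hK_i'\subseteq K_1'$ for $0\le h<i$. Since $H(\xi)z^ig\in\im X$ for $0\le i<c$, there are $u_0,\ldots,u_{c-1}\in Q$ with
\begin{equation}\label{first}
\xi_\mu(z^{h+i}g)+w(z^hu_i)=0\qquad(0\le h<a,\ 0\le i<c).
\end{equation}
Comparing the equations for $(h+1,i)$ and $(h,i+1)$ shows that $zu_i-u_{i+1}\in K_{a-1}$ for $0\le i\le c-2$.

We may subtract $\phi_ig$ from $u_i$, for any polynomials $\phi_i$ of degree less than $c$, without affecting \eqref{first}. Consider the linear map
\[
(\phi_i)_{0\le i<c}\longmapsto(z\phi_i-\phi_{i+1})_{0\le i\le c-2}
\]
into $(c-1)$-tuples of polynomials of degree at most $c$. Its domain has dimension $c^2$ and its target has dimension $c^2-1$. Its kernel is spanned by $(1,z,\ldots,z^{c-1})$, so it is onto. We can therefore choose the $u_i$ so that
\begin{equation}\label{second}
zu_i-u_{i+1}\in K_{a-1}'\qquad(0\le i\le c-2).
\end{equation}
Put $x_i(t)=z^ig+tu_i\in Q$. By \eqref{second}, we have $z^{h+1}x_i(t)-z^hx_{i+1}(t)\in K_1'$ for $0\le h\le a-2$ and $0\le i\le c-2$. Hence, for $0\le h<a$ and $0\le i<c$,
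\begin{equation}\label{third}
\text{the class of }z^hx_i(t)\text{ modulo }K_1'\text{ depends only on }h+i\text{ and }t.
\end{equation}

For each $0\le j<\ell$, fix a representation $j=h_j+i_j$ with $0\le h_j<a$ and $0\le i_j<c$. Choose a linear map $J:Q^+\to Q^+$ with $J=0$ on $K_1'$ and $J(z^jg)=z^{h_j}u_{i_j}$. By \eqref{first}, the map $\eta=\xi_\mu+wJ$ vanishes on $K$. For small real $t$, define
\[
w_t=(w+t\eta)(I+tJ)^{-1}=w+t\xi_\mu+O(t^2).
\]
The map $w_t$ vanishes on $(I+tJ)K$. This space contains $K_1'$ and the vectors $z^{h_j}x_{i_j}(t)$. By \eqref{third}, it contains all $z^hx_i(t)$ with $0\le h<a$ and $0\le i<c$. Therefore
\[
\ker H(w_t)\supseteq K_a'+\operatorname{span}\{x_0(t),\ldots,x_{c-1}(t)\}.
\]
For small $t$ the right side has dimension $\dim K_a=n-r$. So $H(w_t)\in\cF$, and this is the required curve.

The last assertion of the theorem follows because $-\nabla f(X)\in\rN^F_\cF(X)$ at a local minimizer.
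\end{proof}

The splitting of $\xi$ in this proof is needed, because $H(\xi)$ itself may fail to be tangent to $\cF$.

\begin{example}\label{ex:hankel}
Take $\gamma=1$, $a=3$, $(n_1,n_2)=(2,1)$ and $r=1$. Then $\cH$ consists of the matrices
\[
\begin{bmatrix}h_0&h_1&x_0\\h_1&h_2&x_1\\h_2&h_3&x_2\end{bmatrix}.
\]
At $X=E^{1,3}$, the space $\cE$ is given by $h_1=h_2=h_3=0$. Feasible matrices satisfy $h_0x_2=h_2x_0=h_1x_1$, so tangent vectors satisfy $h_0x_2=h_1x_1=0$. Thus $\rT^B_\cF(X)$ is a proper subset of $\cE$, although it spans $\cE$ by Theorem \ref{hankel}. The feasible set is not a smooth submanifold near $X$, and no hypothesis that implies the tangent cone rule can hold there.
\end{example}

\medskip\noindent\textbf{Prescribed diagonal sums.}
Let $m=n$, and let $T_i$ have ones on the $i$th diagonal and zeros elsewhere. Prescribe $\langle T_i,X\rangle$ for $|i|\le h$, where $1\le h<n$. For $X=uv^\top$, this fixes the cross-correlation of $u$ and $v$ at $2h+1$ lags. A nonzero combination of these $T_i$ has rank at least $n-h$, since its highest nonzero diagonal is the diagonal of a triangular submatrix. By Corollary \ref{cor}(ii), formula \eqref{formula} holds at all feasible points, for every right-hand side, provided that
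\[
2h+1\le r(n-h).
\]
Already for $r=1$ this allows about $2n/3$ equations. Degenerate points do occur: if $v\neq0$ satisfies $(T_1+T_{-1})v=\lambda v$ and the data come from $X=vv^\top$, then $T_1+T_{-1}-\lambda T_0\in\cS$.

\section{Conclusions}

We have computed the Fr\'echet normal cone to the feasible set of \eqref{P} at degenerate points, including points where the tangent cone rule or the rule \eqref{rule} fails. At points of rank $s\ge1$, the largest number of equations for which the formula holds with arbitrary data is exactly $r+\binom{r-s+1}{2}$. At points of rank $r$ whose nonzero degenerate multipliers have rank at least $\rho$, with $\rho\le n-r$, it is exactly $r\rho$. For block Hankel matrices and their horizontal concatenations, the rule \eqref{rule} needs no assumption.

Two questions are not settled here. We do not know the best bound in Assumption \ref{ass} when both $\rho\ge2$ and $s<r$. We also do not know whether Theorem \ref{hankel} extends to mosaic Hankel matrices whose blocks vary in both height and width.

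\end{document}
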